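\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools,empheq,mathpazo}
\usepackage[margin=1.1in]{geometry}
\usepackage[dvipsnames]{xcolor}
\usepackage{tikz}
\usepackage[shortlabels]{enumitem}
\usepackage[title]{appendix}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0.5pt,topsep=2pt}
\newcommand*\mybluebox[1]{\colorbox{RoyalBlue!20}{\hspace{1em}#1\hspace{1em}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\bR}{\mathbf R}
\newcommand{\eps}{\varepsilon}
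\newcommand{\Id}{\operatorname{Id}}
\newcommand{\wdim}{\operatorname{wd}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\diag}{\operatorname{diag}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\begin{document}
\title{\sffamily On the dimension of worst cases\\ for networks of Lipschitz continuous operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The composition of two operators of the form $\alpha\Id+\beta N$, with $N$ nonexpansive, can be analyzed in the plane without loss. We determine for which networks of such operators this remains true. A network is a square array whose entries vary independently in prescribed classes, and its wiring is a bipartite graph, which we may take to be indecomposable. We prove that the plane decides invertibility and the quadratic input--output inequalities at every edge, for all values of the parameters, if and only if the graph is $K_{3,3}$ or a strip (two paths joined by rungs that cross only locally). Every other graph has a counterexample in $\RR^3$. In general, the dimension needed for a graph of treewidth $w$ lies between $cw^{1/10}$ and $2w+2$, and we compute it exactly for full arrays. For explicit schemes, we show that the planar picture is the true scaled relative graph for all parameters precisely when the scheme is nested.
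\end{abstract}

\section{Introduction}

Throughout,
\begin{empheq}[box=\mybluebox]{equation*}
\text{$X$ denotes a nonzero real Hilbert space,}
\end{empheq}
and $\scal{\cdot}{\cdot}$ and $\norm{\cdot}$ are its inner product and norm. Following Giselsson and Moursi \cite{GM}, we say that $R\colon X\to X$ admits an $(\alpha,\beta)$-\emph{I-N decomposition}, where $\alpha\in\RR$ and $\beta\ge0$, if $R=\alpha\Id+\beta N$ with $N$ nonexpansive. Averaged, conically nonexpansive and cocoercive operators are of this kind. In \cite[Section~8]{GM}, such a class is drawn as a disc, and a composition as the product of two discs. It is observed there that a decomposition read off the drawing is valid in every Hilbert space, because the composition of two classes has a two-dimensional worst case. Splitting methods, however, also add operators, reuse intermediate results and solve implicit equations. We ask how far the observation extends, and which dimension replaces two when it fails.

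All these operations are covered by \emph{networks}
\begin{equation}\label{e:net}
\bR\colon X^n\to X^n,\qquad (\bR x)_i=\sum_{j=1}^nR_{ij}x_j,
\end{equation}
where $R_{ij}$ admits an $(\alpha_{ij},\beta_{ij})$-I-N decomposition. An entry with $\beta_{ij}=0$ is an exact coefficient. We call the matrices $A=(\alpha_{ij})$ and $B=(\beta_{ij})$ the \emph{data}, and each operator \eqref{e:net} an \emph{instance}. No relation between different entries is assumed. The data are \emph{regular on $X$} if all instances on $X$ are injective. All instances then have Lipschitz continuous inverses defined on $X^n$. On $\RR^2$, regularity is a statement about discs:
\begin{equation}\label{e:det}
\det(z_{ij})\ne0\quad\text{for all $z_{ij}\in\CC$ with $\abs{z_{ij}-\alpha_{ij}}\le\beta_{ij}$.}
\end{equation}
A \emph{pattern} of order $n$ is a simple bipartite graph $G$ whose vertices are $n$ rows and $n$ columns. The data are \emph{supported on $G$} if $\alpha_{ij}=\beta_{ij}=0$ whenever $(i,j)$ is not an edge. The \emph{worst-case dimension} $\wdim(G)$ is the least $d\ge1$ such that all data supported on $G$ and regular on $\RR^d$ are regular on every $X$. It suffices to study \emph{indecomposable} patterns, that is, connected ones in which every edge lies in a perfect matching (Remark~\ref{r:blocks}).

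Theorem~\ref{t:main} is our main result. For indecomposable $G$, it shows that
\begin{empheq}[box=\mybluebox]{equation*}
\wdim(G)\le2\quad\Longleftrightarrow\quad\text{$G$ is a strip or $G=K_{3,3}$.}
\end{empheq}
Strips are defined in Definition~\ref{d:strip} and illustrated in Figure~\ref{fig}. For these patterns the plane also decides every quadratic inequality between the two signals at an edge, and hence properties such as averagedness, cocoercivity and strong monotonicity. Every other indecomposable pattern contains one of two obstructions. It then supports data, with only six nonlinear entries, that are regular on $\RR^2$ but not on $\RR^3$.

Beyond the plane, the dimension is governed by the treewidth $\tw(G)$. In Theorem~\ref{t:tw} we prove, for indecomposable $G$, that
\begin{equation}\label{e:tw}
c\,\tw(G)^{1/10}\le\wdim(G)\le2\tw(G)+2,
\end{equation}
where $c>0$ is absolute. Thus a family of indecomposable patterns can be analyzed in one fixed dimension if and only if its treewidth is bounded, however many operators are involved. For full arrays, Theorem~\ref{t:full} gives the exact value $\wdim(K_{n,n})=\lfloor(\sqrt{16n-7}-1)/2\rfloor$. Bounds like \eqref{e:tw} also hold for the Lipschitz constants of explicit schemes (Theorem~\ref{t:lip}). Theorem~\ref{t:shape} identifies the explicit schemes whose planar picture always has exactly the right shape.

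The closest earlier results are sufficient conditions. The sum and product rules of Ryu, Hannah and Yin \cite{RHY} for scaled relative graphs are exact under chord and arc conditions; they are the idea behind our treatment of strips without crossings. The Davis--Yin operator is treated in \cite{HRY,LYR}, and worst cases of splitting methods are expressed through Gram matrices in \cite{RTBG}. In robust control, the corresponding question is whether the structured singular value equals its convex upper bound. For complex coefficients, Doyle \cite{Doyle} proved equality for at most three scalar blocks, and Treil \cite{Treil} showed that the ratio is unbounded in general. We are not aware of an earlier characterization of the wirings for which the plane suffices. Our point of view is modeled on the realizability of graphs \cite{BC} and on the study of low-rank solutions over the elliptope \cite{ELV}. Specific tools are credited where they are used.

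Our negative results choose the parameters freely on the given pattern. They do not assert that the plane fails for one particular method with fixed coefficients.

\subsection*{Organization and notation}

Section~\ref{s:aux} collects preliminaries, and Section~\ref{s:flat} contains the upper bounds. The classification is proved in Section~\ref{s:two}, and the lower bounds in higher dimension in Section~\ref{s:high}. Section~\ref{s:schemes} concerns splitting schemes, and Section~\ref{s:graph} their pictures.

We identify $\RR^2$ with $\CC$, and let real matrices act on tuples of vectors. Angles lie in $[0,\pi]$ and obey the triangle inequality. For minors and tree decompositions see \cite{Diestel}, and for matchings see \cite{LP}.

\section{Facts and auxiliary results}\label{s:aux}

Our first lemma is a Hilbert space form of the Oettli--Prager inequality \cite{OP}.

\begin{lemma}\label{l:inc}
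Let $x,v\in X^n$. There exist an instance $\bR$ and points $y,y'$ with $y-y'=x$ and $\bR y-\bR y'=v$ if and only if
\begin{equation}\label{e:inc}
(\forall i)\qquad\norm{v_i-(Ax)_i}\le\sum_j\beta_{ij}\norm{x_j}.
\end{equation}
The instance can be chosen linear and, if $X=\CC$, to be a complex matrix.
\end{lemma}
\begin{proof}
Necessity is the triangle inequality. Conversely, write $v_i-(Ax)_i=\sum_jd_{ij}$ with $\norm{d_{ij}}\le\beta_{ij}\norm{x_j}$. If $x_j=0$, set $R_{ij}=\alpha_{ij}\Id$. Otherwise set $R_{ij}=\alpha_{ij}\Id+\scal{x_j}{\cdot}d_{ij}/\norm{x_j}^2$ or, on $\CC$, multiply by $\alpha_{ij}+d_{ij}/x_j$.
\end{proof}

A \emph{witness in $X$} is a nonzero $x\in X^n$ that satisfies \eqref{e:inc} with $v=0$. Equivalently, it is a nonzero element of the kernel of a linear instance.

\begin{proposition}\label{p:reg}
The following are equivalent, and for $X=\RR^2$ they are equivalent to \eqref{e:det}.
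\begin{enumerate}
\item The data are regular on $X$.
\item There is no witness in $X$.
\item All instances on $X$ are bijective, and their inverses have a common Lipschitz constant.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{a:A}.
\end{proof}

A subgraph $H$ of a pattern $G$ is \emph{conformal} if the vertices outside $H$ can be perfectly matched among themselves.

\begin{lemma}\label{l:conf}
Let $H$ be a conformal subgraph of $G$. Data on $H$ extend, without new nonlinear entries, to data on $G$ that are regular on the same spaces. In particular, $\wdim(H)\le\wdim(G)$.
\end{lemma}
\begin{proof}
Use the parameters $(1,0)$ on a perfect matching of the remaining vertices, and $(0,0)$ on all other edges outside $H$.
\end{proof}

\begin{remark}\label{r:blocks}
A singular $A$ has a witness in $\RR$, so $\wdim(G)=1$ if $G$ has no perfect matching. Otherwise, after reordering, $G$ is block lower triangular with indecomposable diagonal blocks \cite{LP}, and $\wdim(G)$ is the largest worst-case dimension of a block. Indeed, the blocks are conformal. Conversely, let $A$ be invertible. The first nonzero block of a witness is a witness for that block. Replace it by one of low dimension, and solve $(Ax)_i=0$ in the later blocks.
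\end{remark}

A \emph{planar copy} of a pair in $X^2$ is a pair of vectors in $\RR^2$ with the same Gram matrix. Two planar copies of one pair differ by an orthogonal map of $\RR^2$.

\begin{lemma}\label{l:quad}
Let $u,v\in X^2$, let $P,Q\in\RR^{2\times2}$, and let $\eps_1,\eps_2\in\{\pm1\}$. For each planar copy $u'$ of $u$ there is a planar copy $v'$ of $v$ such that
\begin{equation}
\eps_k\norm{(Pu'+Qv')_k}\le\eps_k\norm{(Pu+Qv)_k},\qquad k\in\{1,2\}.
\end{equation}
\end{lemma}
\begin{proof}
Set $p_k=(Pu)_k$ and $s_k=-\eps_k(Qv)_k$. Then
\[
\eps_k\norm{(Pu+Qv)_k}^2=\eps_k(\norm{p_k}^2+\norm{s_k}^2)-2\scal{p_k}{s_k}.
\]
Assign arbitrary directions to zero vectors, and set $\theta=\angle(p_1,p_2)$, $\theta'=\angle(s_1,s_2)$ and $\gamma_k=\angle(p_k,s_k)$. Since $\abs{\theta'-\theta}\le\gamma_1+\gamma_2$, we can write $\theta'-\theta=t_2-t_1$ with $\abs{t_k}\le\gamma_k$. Let $p_1',p_2',s_1',s_2'\in\CC$ have the original lengths and the arguments $0,\theta,t_1,\theta+t_2$. Then $p'$ and $s'$ are planar copies of $p$ and $s$, and $\scal{p_k'}{s_k'}\ge\scal{p_k}{s_k}$. After a common orthogonal map we have $p'=Pu'$. Finally, any planar copy $v'$ of $v$ can be moved by an orthogonal map so that $-\eps_k(Qv')_k=s_k'$ for both $k$.
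\end{proof}

An \emph{increment} of an operator $T$ is a pair $(y-y',Ty-Ty')$. Our counterexamples in the plane use the three classes
\begin{equation}\label{e:links}
K=R_2R_1,\qquad S=\tfrac{8}{\sqrt{27}}\big(F_2F_1-\tfrac38\Id\big),\qquad S'=\sqrt{32}\big(F_2F_1+\tfrac14\Id\big).
\end{equation}
Here $R_1,R_2$ have parameters $(1,1/\sqrt2)$, and $F_1,F_2$ are firmly nonexpansive, i.e., have parameters $(1/2,1/2)$.

\begin{lemma}\label{l:links}
Let $(x,y)$ be an increment of one of the operators \eqref{e:links}, with $\norm x=1$.
\begin{enumerate}
\item For $K$ we have $\scal xy\ge0$, and equality implies $\norm y=1/2$.
\item For $S$ we have $\norm y\le1$, and equality implies $\scal xy=0$.
\item For $S'$ we have $\norm y\ge1$, and equality implies $\scal xy=5/\sqrt{32}$.
\end{enumerate}
In each case, every pair with $\norm x=1$ that satisfies both equalities is an increment for some choice of linear factors.
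\end{lemma}
\begin{proof}
See Appendix~\ref{a:B}.
\end{proof}

\begin{fact}\label{f:grid}
There is an absolute constant $C$ such that every graph without a $g\times g$ grid minor has treewidth at most $Cg^{10}$, and at most $6g-5$ if it is a planar graph.
\end{fact}
\begin{proof}
See \cite{CT} and \cite{RST}, respectively.
\end{proof}

\section{Flat patterns}\label{s:flat}

\begin{definition}
A pattern $G$ is \emph{$d$-flat} if, for every real matrix $A$ supported on $G$, every $X$, every $x\in X^n$ and every $\eps\in\{\pm1\}^n$, there is $x'\in(\RR^d)^n$ with
\begin{equation}\label{e:flat}
(\forall j)\quad\norm{x_j'}=\norm{x_j},\qquad(\forall i)\quad\eps_i\norm{(Ax')_i}\le\eps_i\norm{(Ax)_i}.
\end{equation}
\end{definition}

Let $(k,l)$ be an edge, and let $q(u,v)=a\norm u^2+2b\scal uv+c\norm v^2$ with $a,b,c\in\RR$. We say that $q$ is \emph{valid at $(k,l)$ on $X$} if
\begin{equation}
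q\big(y_l-y_l',(\bR y)_k-(\bR y')_k\big)\le0
\end{equation}
for all instances on $X$ and all $y,y'$ such that $(\bR y)_i=(\bR y')_i$ for every $i\ne k$. For example, $q(u,v)=\norm{v-\alpha u}^2-\beta^2\norm u^2$ expresses an I-N decomposition of the map from column $l$ to row $k$. Exchanging $u$ and $v$ expresses one of its inverse.

\begin{theorem}\label{t:transfer}
Let $G$ be $d$-flat. Then $\wdim(G)\le d$. Moreover, for data supported on $G$, every $q$ that is valid at an edge on $\RR^d$ is valid at that edge on every $X$.
\end{theorem}
\begin{proof}
With all $\eps_i=1$, \eqref{e:flat} turns a witness in $X$ into one in $\RR^d$. Now suppose that $q$ is not valid at $(k,l)$ on $X$. By Lemma~\ref{l:inc}, some solution of \eqref{e:inc} has $v_i=0$ for $i\ne k$ and $q(x_l,v_k)>0$. Decreasing $c$ slightly if necessary, we may assume that $c\neq0$. Then $q(u,v)=c\norm{v-\kappa u}^2+c'\norm u^2$ for some $\kappa,c'\in\RR$.

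Let $\tilde A$ arise from $A$ by subtracting $\kappa$ from the entry $(k,l)$. Apply \eqref{e:flat} to $\tilde A$, with $\eps_k=-\operatorname{sign}c$ and $\eps_i=1$ otherwise. The rows $i\ne k$ of \eqref{e:inc} hold for $x'$. Row $k$ allows $v_k'-\kappa x_l'$ to be any point of a ball with center $(\tilde Ax')_k$ and the same radius as before. If $c>0$, the largest norm on this ball has not decreased. If $c<0$, the smallest has not increased. Hence $q(x_l',v_k')>0$ for some admissible $v_k'$, and $q$ is not valid on $\RR^d$.
\end{proof}

We give three sources of flatness. The first is the rank reduction of Barvinok \cite{Bar} and Pataki \cite{Pat}.

\begin{proposition}\label{p:rank}
Let $d$ be the largest integer with $d(d+1)/2\le2n-1$. Then every pattern of order $n$ is $d$-flat. In particular, $K_{3,3}$ is $2$-flat.
\end{proposition}
\begin{proof}
Suppose that the $x_j$ span a space of dimension $r>d$, so that $r(r+1)/2\ge2n$. On this space there is a nonzero symmetric operator $H$ with $\scal{x_j}{Hx_j}=0$ for all $j$ and $\scal{(Ax)_i}{H(Ax)_i}=0$ for $i<n$. Choose its sign so that $\eps_n\scal{(Ax)_n}{H(Ax)_n}\le0$. If $H$ were positive semidefinite, it would annihilate every $x_j$. So we can scale $H$ to have least eigenvalue $-1$. The vectors $(\Id+H)^{1/2}x_j$ satisfy \eqref{e:flat} and span a smaller space. Repeat.
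\end{proof}

The second is gluing along a tree decomposition, as in \cite{BC}. The rows are represented by partial sums.

\begin{proposition}\label{p:tree}
Every pattern $G$ is $(2\tw(G)+2)$-flat.
\end{proposition}
\begin{proof}
Set $d=2\tw(G)+2$. Take a rooted tree decomposition with bags $W_t$ of size at most $d/2$ in which each node has at most two children. Assign each edge to one bag that contains it. For a row $i\in W_t$, let $\sigma_i^t(x)$ be the sum of $\alpha_{ij}x_j$ over the edges $(i,j)$ assigned to $t$ or to its descendants. Let $V_t$ be the span of the $x_j$ with $j\in W_t$ and of the $\sigma_i^s(x)$, where $s$ is a child of $t$ and $i\in W_s\cap W_t$. Then $\dim V_t\le d$, and each $\sigma_i^t(x)$ is a fixed linear combination of these generators.

Working down from the root, choose linear isometries $U_t\colon V_t\to\RR^d$ such that $U_s=U_t$ on $V_s\cap V_t$ whenever $s$ is a child of $t$. The bags containing a column $j$ form a subtree, so $x_j'=U_tx_j$ does not depend on the choice of $W_t\ni j$. Induction from the leaves gives $\sigma_i^t(x')=U_t\sigma_i^t(x)$. At the highest bag containing $i$, this yields $\norm{(Ax')_i}=\norm{(Ax)_i}$.
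\end{proof}

The third uses bipartite versions of graphs that occur in Ding's work on $K_{2,n}$ minors \cite{Ding}.

\begin{definition}\label{d:strip}
A pattern is a \emph{strip} if it consists of two disjoint paths $p_0\ldots p_k$ and $q_0\ldots q_l$ together with edges $p_aq_b$, called \emph{rungs}, subject to the following rule. Two rungs $p_aq_b$ and $p_{a'}q_{b'}$ may \emph{cross}, meaning that $a<a'$ and $b>b'$, only if $a'=a+1$ and $b'=b-1$.
\end{definition}

\begin{proposition}\label{p:strip}
Every strip is $2$-flat.
\end{proposition}
\begin{proof}
Identify the rung $p_aq_b$ with the point $(a,b)$, and use the product order. A rung crosses at most one other, since its two possible partners would cross each other in a forbidden way. If $(a,b+1)$ and $(a+1,b)$ are rungs, every other rung is comparable with both. It therefore lies below $(a,b)$ or above $(a+1,b+1)$, and two other rungs that cross lie on the same side. Consequently, there is an increasing lattice path from $(0,0)$ to $(k,l)$ that visits all uncrossed rungs, steps from $(a,b)$ to $(a+1,b+1)$ at each crossing, and otherwise makes unit steps.

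Follow this path, calling $p_a$ and $q_b$ \emph{current} at the point $(a,b)$. At each point, process the rung there, if any. At a unit step, process the corresponding path edge. At a diagonal step, process the two path edges and the two rungs. All edges at a vertex have been processed by the time it is left behind. Attach $x_j$ to a current column $j$. To a current row $i$, attach the sum $\sigma_i$ of $\alpha_{ij}x_j$ over its processed edges. These two vectors form the \emph{state}.

We choose $x_j'\in\RR^2$ when $j$ becomes current, in such a way that the state computed from $x'$ is always a planar copy of the state computed from $x$. This is possible initially. Let $u$ and $v$ be consecutive states.

\textsc{Case I:} a rung is processed, or one or two columns are replaced by rows. Then $v$ is a fixed linear function of $u$, and nothing needs to be chosen.

\textsc{Case II:} a row $i$ is replaced by a column $j$. Then $u=(\sigma_i,z)$ and $v=(x_j,z)$. Apply Lemma~\ref{l:quad} to $u_1+\alpha_{ij}v_1=(Ax)_i$ with the sign $\eps_i$, and to $u_2-v_2=0$ with the sign $1$. Then $v_2'=u_2'$, and we set $x_j'=v_1'$.

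\textsc{Case III:} two rows $i,i'$ are replaced by two columns. Then $((Ax)_i,(Ax)_{i'})=u+Qv$ for a submatrix $Q$ of $A$. Apply Lemma~\ref{l:quad} with the signs $\eps_i,\eps_{i'}$.

There are no other cases, because at a crossing $p_a$ and $q_b$ belong to the same class of the bipartition. Rows that are left behind satisfy \eqref{e:flat} by Cases II and III. The columns, and the rows that are current at the end, satisfy it because the states are copies.
\end{proof}

\section{Two-dimensional worst cases}\label{s:two}

\begin{definition}
A \emph{theta} consists of two vertices joined by three internally disjoint paths, each of odd length at least $3$. A \emph{three-eared cycle} consists of an even cycle and, for each of three distinct edges of the cycle, a path of odd length at least $3$ joining the ends of that edge. These paths are internally disjoint from the cycle and from each other.
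\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\draw (0,0)--(0,1)--(4,1)--(3,0)--cycle (1,1)--(2,0) (2,1)--(3,0) (3,1)--(2,0);
\foreach \x/\y in {0/1,2/1,4/1,2/0} \fill (\x,\y) circle (2.3pt);
\foreach \x/\y in {1/1,3/1,0/0,3/0} \draw[fill=white] (\x,\y) circle (2.3pt);
\begin{scope}[xshift=5.4cm]
\foreach \y in {0,0.5,1} \draw (0,0.5)--(0.7,\y)--(1.4,\y)--(2.1,0.5);
\foreach \x/\y in {0/0.5,1.4/0,1.4/0.5,1.4/1} \fill (\x,\y) circle (2.3pt);
\foreach \x/\y in {2.1/0.5,0.7/0,0.7/0.5,0.7/1} \draw[fill=white] (\x,\y) circle (2.3pt);
\end{scope}
\begin{scope}[xshift=9.5cm]
\draw (-0.6,0) rectangle (1.2,0.6) (0,0) rectangle (0.6,1.2);
\foreach \x/\y in {0/0,0.6/0.6,-0.6/0.6,1.2/0,0/1.2} \fill (\x,\y) circle (2.3pt);
\foreach \x/\y in {0.6/0,0/0.6,-0.6/0,1.2/0.6,0.6/1.2} \draw[fill=white] (\x,\y) circle (2.3pt);
\end{scope}
\end{tikzpicture}
\caption{A strip, a theta and a three-eared cycle. Columns are black and rows are white.}\label{fig}
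\end{figure}

\begin{proposition}\label{p:obs}
Every theta and every three-eared cycle supports data, with six nonzero $\beta_{ij}$, that have a witness in $\RR^3$ but none in $\RR^2$.
\end{proposition}
\begin{proof}
Consider a path of odd length at least $3$ from a column $j$ to a row $i$ whose inner vertices have degree two. Put operators $R_1$ and $R_2$ on its first and last edges. On the other edges put $-\Id$ and $\Id$ alternately, beginning and ending with $-\Id$. The inner rows vanish exactly when all inner columns equal $R_1x_j$, and the path then contributes $R_2R_1x_j$ to row $i$. Thus a path realizes the class $K$ in \eqref{e:links}. A path together with an edge joining its ends realizes $\pm S$ or $\pm S'$. We work with kernels of linear instances.

\textsc{Case I:} a theta. Realize $K$ on each of the three paths. A witness amounts to a vector $x\ne0$ with $K_1x+K_2x+K_3x=0$. By Lemma~\ref{l:links}(i), this requires three vectors of length $\norm x/2$ that are orthogonal to $x$ and sum to zero, and any three such vectors give a witness. They exist in $\RR^3$ but not in $\RR^2$.

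\textsc{Case II:} a three-eared cycle. Write the cycle as $j_1,i_1,\ldots,j_s,i_s$, with columns $j_t$ and rows $i_t$. Choose its direction so that at least two of the eared edges have the form $(i_t,j_t)$. Choose data so that row $i_t$ reads
\[
L_tx_{j_t}=L_t'x_{j_{t+1}},
\]
with indices modulo $s$. Here $L_t$ is of class $S$ if $(i_t,j_t)$ has an ear, $L_t'$ is of class $S'$ if $(i_t,j_{t+1})$ has an ear, and all other factors are $\Id$. By Lemma~\ref{l:links}(ii)--(iii), the norms in the cyclic sequence $x_{j_1},L_1x_{j_1},x_{j_2},L_2x_{j_2},\ldots$ do not increase. For a witness they are therefore equal and nonzero. Consecutive terms coincide except at the three ears. Hence the sequence takes three values, and the cosines of their pairwise angles are $0$, $0$, and either $0$ or $5/\sqrt{32}$. Such vectors are linearly independent, so there is no witness in $\RR^2$. They exist in $\RR^3$, where they give a witness by the last part of Lemma~\ref{l:links}.
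\end{proof}

\begin{proposition}\label{p:struct}
Let $G$ be indecomposable, and suppose that no conformal subgraph of $G$ is a theta or a three-eared cycle. Then $G$ is a strip or $K_{3,3}$.
\end{proposition}
\begin{proof}
A single edge is a strip, so let $n\ge2$.

\textsc{Step 1:} \emph{$G$ has a Hamiltonian cycle.} The symmetric difference of two distinct perfect matchings consists of conformal cycles. Let $C$ be a longest conformal cycle, and let $M$ be a perfect matching that contains every second edge of $C$. Direct the edges of $M$ from rows to columns, and all others from columns to rows. Every edge outside $M$ lies in another perfect matching, and hence on a directed cycle. Every edge of $M$ is adjacent to such an edge and lies on its cycle. As $G$ is connected, the orientation is strongly connected.

Suppose that $C$ misses a vertex. Then some directed path $P$ leaves $C$ and returns to it, with nonempty interior outside $C$. Its first and last edges are not in $M$. So it runs from a column to a row and has odd length at least $3$, and $M$ matches its inner vertices among themselves. Thus $C\cup P$ is conformal. Since it is not a theta, the ends of $P$ are adjacent on $C$. Replacing that edge by $P$ gives a longer conformal cycle, a contradiction.

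Number the vertices along $C$ modulo $2n$, and call the edges outside $C$ \emph{chords}. Two chords \emph{cross} if their four ends are distinct and alternate on $C$. Write $[a,b]$ for the arc of $C$ from $a$ forward to $b$.

\textsc{Step 2:} \emph{crossing chords have the form $\{a,c\}$, $\{a+1,c+1\}$.} Let $\{a,c\}$ and $\{b,d\}$ cross, with $a,b,c,d$ in cyclic order. Chords join opposite classes. After relabeling cyclically, the arcs $[a,b]$ and $[c,d]$ therefore have odd length, while $[b,c]$ and $[d,a]$ have even length. Delete the edges and inner vertices of $[c,d]$ from $C$, and add the two chords. The result is conformal and consists of three odd paths from $a$ to $b$. The two that use a chord have length at least $3$, so $[a,b]$ is a single edge. By symmetry, so is $[c,d]$.

If $\{a,c\}$ crosses two chords, these are $\{a-1,c-1\}$ and $\{a+1,c+1\}$. They cross each other, which forces $\{a+1,c+1\}=\{a-2,c-2\}$. Then $2n=6$ and $G=K_{3,3}$. Assume from now on that every chord crosses at most one other.

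\textsc{Step 3:} \emph{the chords are arranged along a line.} A \emph{divider} is an uncrossed chord $\{a,c\}$ or a crossing pair $\{a,c\},\{a+1,c+1\}$. Its two \emph{sides} are $[a,c]$ and $[c,a]$ in the first case, and $[a+1,c]$ and $[c+1,a]$ in the second. If there is no divider, then $G=C$ is a strip. Otherwise, observe that if $D\ne D'$ are dividers, all ends of $D'$ lie in one side of $D$, because no chord of $D'$ crosses a chord of $D$. That side properly contains a side of $D'$.

Call a side \emph{minimal} if it properly contains no side. If $J$ is a minimal side of $D$, then the ends of all other dividers lie in the opposite side of $D$. Set $\hat J=J$ if $D$ is a chord, and let $\hat J$ be $J$ extended by one edge if $D$ is a pair. Then $\hat J$ has odd length at least $3$, a chord of $D$ joins its ends, and it shares no edge with the opposite side. If $J'$ is a minimal side of another divider, the ends of $\hat J'$ lie in that opposite side. So $\hat J'$ is edge-disjoint from $\hat J$ or contains it, and the same holds with the roles exchanged. Since $\hat J\ne\hat J'$, the two arcs are edge-disjoint.

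Suppose that there are three minimal sides. They belong to different dividers, since a divider with two minimal sides is the only one. Then $C$ and the three corresponding chords form a spanning three-eared cycle, which is excluded. Every side contains a minimal one, so there are exactly two minimal sides, and each divider has one of them in each of its sides.

Choose an edge in each minimal side. Deleting these two edges from $C$ leaves two paths, and every chord joins one path to the other. The deleted edges are end rungs. For a crossing pair, $\{a,a+1\}$ lies on one path and $\{c,c+1\}$ on the other. Hence $G$ is a strip.
\end{proof}

\begin{theorem}[main result]\label{t:main}
Let $G$ be an indecomposable pattern. Then the following are equivalent.
\begin{enumerate}
\item $\wdim(G)\le2$; that is, for all data supported on $G$, \eqref{e:det} implies regularity on every $X$.
\item For all data supported on $G$ and every edge, each $q$ that is valid on $\RR^2$ is valid on every $X$.
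\item No conformal subgraph of $G$ is a theta or a three-eared cycle.
\item $G$ is a strip or $K_{3,3}$.
\item $G$ is $2$-flat.
\end{enumerate}
If these fail, then $G$ supports data with six nonzero $\beta_{ij}$ that are regular on $\RR^2$ but not on $\RR^3$.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(iii), and the last claim: Proposition~\ref{p:obs} and Lemma~\ref{l:conf}.
(iii)$\Rightarrow$(iv): Proposition~\ref{p:struct}.
(iv)$\Rightarrow$(v): Propositions~\ref{p:rank} and~\ref{p:strip}.
(v)$\Rightarrow$(ii): Theorem~\ref{t:transfer}.

(ii)$\Rightarrow$(i): Let the data be regular on $\RR^2$. By Proposition~\ref{p:reg}(iii), there is $L$ such that $\norm u^2-L^2\norm v^2$ is valid at every edge on $\RR^2$, and hence on $X$. Every column lies on an edge, so $\bR y=\bR y'$ implies $y=y'$.
\end{proof}

\begin{example}\label{ex:patterns}
Write $r_k$ and $c_k$ for the $k$th row and column.
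\begin{enumerate}
\item A tridiagonal pattern is a strip, with paths $r_1c_2r_3\ldots$ and $c_1r_2c_3\ldots$ and rungs $r_kc_k$. So \eqref{e:det} is an exact test for chains of any length.
\item A periodic tridiagonal pattern with $n\ge4$ has $\wdim\ge3$. The paths $r_1c_1r_2c_3$, $r_1c_2r_3c_3$ and $r_1c_nr_n\ldots c_4r_4c_3$ form a spanning theta.
\item An arrowhead pattern (the diagonal, first row and first column) with $n\ge4$ has $\wdim\ge3$. The paths $r_1c_kr_kc_1$, $k\in\{2,3,4\}$, form a conformal theta.
\end{enumerate}
\end{example}

\section{Worst cases in higher dimension}\label{s:high}

Let $\Delta_r$ be the graph on $\{(a,b)\mid1\le a\le b\le r\}$ that is the union of the triangles $\{(a,b),(a,b-1),(a+1,b)\}$, $a<b$. It is a minor of the $2r\times2r$ grid: represent $(a,b)$ by the grid vertices $(a,2b-a)$ and $(a,2b-a+1)$. The use of this triangular lattice to force rank $r$ is due to Colin de Verdi\`ere \cite{CdV}, and the next lemma is essentially contained in \cite{ELV}.

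\begin{lemma}\label{l:ell}
Let $r\ge2$, and let $H$ be a graph on $\{1,\ldots,n\}$ with a $\Delta_r$ minor. Then there are real weights $c_{ij}$ on its edges and unit vectors $\xi_1,\ldots,\xi_n\in\RR^r$ such that $\Phi(x)=\sum_{\{i,j\}\in H}c_{ij}\scal{x_i}{x_j}$ satisfies $\Phi(\xi)<\Phi(x)$ for all unit vectors $x_1,\ldots,x_n\in\RR^{r-1}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{a:C}.
\end{proof}

The inequalities \eqref{e:inc} are homogeneous and cannot prescribe lengths. We use the nonlinear entries to force nearly equal lengths, and read $\Phi$ off the first-order term.

\begin{proposition}\label{p:lower}
Let $H$ be as in Lemma~\ref{l:ell}, and order the ends of each edge arbitrarily. Let $\Pi$ be an irreducible row-stochastic $n\times n$ matrix. Then there are data $(A,B)$ with a witness in $\RR^r$ but none in $\RR^{r-1}$, such that $A-\Id$ is supported on the ordered edges of $H$ and $B$ has the support of $\Pi$.
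\end{proposition}
\begin{proof}
Let $\pi$ be the positive probability vector with $\pi^{\mathsf T}\Pi=\pi^{\mathsf T}$. Let $C$ be the matrix that has the weights $c_{ij}$ on the ordered edges. For small $t>0$, set
\begin{equation}
A_t=\Id+t\diag(\pi)^{-1}C,\qquad B_t=\diag\big(\norm{(A_t\xi)_i}\big)\,\Pi.
\end{equation}
Then $\xi$ is a witness. Suppose that, along a sequence $t\downarrow0$, there are witnesses $x^t$ in $\RR^{r-1}$, so that
\begin{equation}\label{e:ratio}
\frac{\norm{(A_tx^t)_i}}{\norm{(A_t\xi)_i}}\le\sum_j\Pi_{ij}\norm{x_j^t}.
\end{equation}
Normalize them by $\sum_i\pi_i\norm{x_i^t}=1$, and pass to a subsequence converging to $x$. The numbers $s_i=\norm{x_i}$ satisfy $s\le\Pi s$. By irreducibility they all equal their maximum, and hence equal $1$. The left side of \eqref{e:ratio} is therefore
\[
\norm{x_i^t}+\frac t{\pi_i}\big(\scal{x_i}{(Cx)_i}-\scal{\xi_i}{(C\xi)_i}\big)+o(t).
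\]
Multiplying \eqref{e:ratio} by $\pi_i$ and summing gives $1+t(\Phi(x)-\Phi(\xi))+o(t)\le1$. This contradicts Lemma~\ref{l:ell}.
\end{proof}

\begin{theorem}\label{t:tw}
There is an absolute constant $c>0$ such that every indecomposable pattern $G$ satisfies
\[
c\,\tw(G)^{1/10}\le\wdim(G)\le2\tw(G)+2.
\]
If $G$ is also a planar graph, then $\wdim(G)\ge(\tw(G)-15)/24$.
\end{theorem}
\begin{proof}
The upper bound follows from Proposition~\ref{p:tree} and Theorem~\ref{t:transfer}. For the lower bounds, number the vertices so that the diagonal is a perfect matching, and let $H$ be obtained by contracting it. Doubling the vertices in each bag shows that $\tw(G)\le2\tw(H)+1$. Let $\Pi$ be the average of the permutation matrices of all perfect matchings. It is doubly stochastic, and its support is the connected graph $G$, so it is irreducible. Set $d=\wdim(G)$. By Proposition~\ref{p:lower}, $H$ has no $\Delta_{d+1}$ minor, and hence no grid minor of side $2d+2$. Now use Fact~\ref{f:grid}. If $G$ is a planar graph, then so is $H$, and $\tw(H)\le12d+7$.
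\end{proof}

\begin{theorem}\label{t:full}
For every $n\ge1$ we have $\wdim(K_{n,n})=\lfloor(\sqrt{16n-7}-1)/2\rfloor$.
\end{theorem}
\begin{proof}
The right side is the largest $r$ with $r(r+1)/2\le2n-1$, so it is an upper bound by Proposition~\ref{p:rank}. For the converse, let $r\ge2$. Appendix~\ref{a:D} constructs nonzero vectors $x_1,\ldots,x_n,w_1,\ldots,w_n\in\RR^r$ such that
\begin{equation}\label{e:frames}
\sum_jx_jx_j^{\mathsf T}=\sum_iw_iw_i^{\mathsf T}=\Id,
\end{equation}
and such that these $2n$ summands span the symmetric matrices. Let $U$ and $V$ be the matrices with rows $x_j^{\mathsf T}$ and $w_i^{\mathsf T}$. Both have orthonormal columns, so $V=OU$ for an orthogonal matrix $O$. Set
\[
A=O(2\Id-UU^{\mathsf T}),\qquad\beta_{ij}=\norm{w_i}\norm{x_j}/r.
\]
Then $Ax=w$, and $x$ is a witness in $\RR^r$.

Let $y$ be any witness in $\RR^d$, and set $\lambda=r^{-1}\sum_j\norm{x_j}\norm{y_j}>0$. Then $\norm{(Ay)_i}\le\lambda\norm{w_i}$. Together with the Cauchy--Schwarz inequality, this gives
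\[
\norm y^2\le\norm{Ay}^2\le r\lambda^2\le\norm y^2.
\]
Equality in the first step means that $y_j=Lx_j$ for a linear map $L\colon\RR^r\to\RR^d$, and hence $(Ay)_i=Lw_i$. Equality in the other two steps gives $\norm{Lw_i}=\lambda\norm{w_i}$ and $\norm{Lx_j}=\lambda\norm{x_j}$. By the spanning property, $L^{\mathsf T}L=\lambda^2\Id$. Thus $d\ge r$.
\end{proof}

\begin{remark}
The upper bound in \eqref{e:tw} has the right order for planar graphs. By Theorem~\ref{t:full}, the exponent in the lower bound cannot exceed $1/2$. We do not determine its best value.
\end{remark}

\section{Applications to splitting schemes}\label{s:schemes}

An \emph{explicit scheme} is a directed graph $\Gamma$ on $\{0,\ldots,n\}$, $n\ge1$, whose arcs $j\to k$ satisfy $j<k$, and in which every vertex lies on a directed path from $0$ to $n$. Given parameters $(\alpha_{kj},\beta_{kj})$ on the arcs, its instances are the operators $T\colon X\to X$ computed by
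\begin{equation}\label{e:scheme}
x_0=x,\qquad x_k=\sum_{j\to k}R_{kj}x_j\quad(1\le k\le n),\qquad Tx=x_n.
\end{equation}
Its pattern has rows $1,\ldots,n$ and columns $0,\ldots,n-1$. The edges are the pairs $(k,j)$ with $j\to k$, the pairs $(k,k)$ with $0<k<n$, which carry $-\Id$, and the pair $(n,0)$, which carries zero if it is not an arc. Let $t(z)$ be the polynomial obtained from \eqref{e:scheme} with $x=1$ when each $R_{kj}$ is a complex number $z_{kj}$.

\begin{corollary}\label{c:radius}
Suppose that $n\le3$ or that the pattern of the scheme is a strip. Let $\alpha\in\RR$, and set
\begin{equation}
\beta=\max\big\{\abs{t(z)-\alpha}\ \big|\ \abs{z_{kj}-\alpha_{kj}}\le\beta_{kj}\text{ for all arcs}\big\}.
\end{equation}
Then every instance on every $X$ admits an $(\alpha,\beta)$-I-N decomposition, and no smaller $\beta$ has this property.
\end{corollary}
\begin{proof}
By Lemma~\ref{l:inc}, $\beta$ is the optimal value on $\RR^2$. The pattern is $2$-flat, so Theorem~\ref{t:transfer} applies at the edge $(n,0)$.
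\end{proof}

\begin{example}
The Douglas--Rachford and forward-backward operators have $n=2$. The Davis--Yin operator has $n=3$:
\[
x_1=J_1x_0,\qquad x_2=(2\Id-C)x_1-x_0,\qquad x_3=x_0-x_1+J_2x_2.
\]
For any I-N parameters of $J_1$, $J_2$ and $C$, the optimal radius is thus the maximum of $\abs{1-z_1+z_2(2z_1-z_3z_1-1)-\alpha}$ over the three discs. For resolvents of monotone operators, this formula is found in \cite{LYR}. Corollary~\ref{c:radius} remains exact if all six arcs are nonlinear.
\end{example}

The next example shows that the plane can be wrong about convergence itself.

\begin{example}
Let $T=\frac12(\Id+S_3S_2S_1)$, where each $S_k$ is of the class $S$ in \eqref{e:links}. Thus $T$ is built from six firmly nonexpansive operators. By Lemma~\ref{l:links}(ii), on $\CC$ each $S_k$ multiplies increments by elements of a compact subset of the unit disc that meets the unit circle only at $\pm\mathrm i$. A product of three such numbers is never $1$. So all instances on $\RR^2$ have a common Lipschitz constant $\kappa\in\left]0,1\right[$. On $\RR^3$ there are linear instances with $S_1e_1=e_2$, $S_2e_2=e_3$ and $S_3e_3=e_1$, and hence $Te_1=e_1$. For $1<\lambda<1/\kappa$, the operator $\lambda T$ is therefore always a Banach contraction in the plane, but can have unbounded orbits in $\RR^3$.
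\end{example}

\begin{theorem}\label{t:lip}
Let $\Gamma$ be an explicit scheme whose underlying undirected graph has treewidth $w$. Let $d$ be the least positive integer such that, for all parameters, the supremum of the Lipschitz constants of $T$ over all spaces is reached on $\RR^d$. Then $cw^{1/10}\le d\le4w+6$, where $c>0$ is absolute.
\end{theorem}
\begin{proof}
The pattern has treewidth at most $2w+2$: double the vertices in each bag, and add column $0$ to every bag. Proposition~\ref{p:tree} and Theorem~\ref{t:transfer} give the upper bound.

Let $H$ be $\Gamma$ with the vertex $n$ deleted, so that $\tw(H)\ge w-1$. Suppose that $H$ has a $\Delta_r$ minor, $r\ge2$. Identifying $n$ with $0$ makes $\Gamma$ strongly connected. So there is an irreducible stochastic matrix $\Pi$ on $\{0,\ldots,n-1\}$ with $\Pi_{kj}>0$ exactly for the arcs $j\to k$ after this identification. Take $(A,B)$ from Proposition~\ref{p:lower}, ordering each arc of $H$ as $(k,j)$. Give the arc $j\to k$ the parameters $(-A_{kj},B_{kj})$ if $k<n$, and $(0,B_{0j})$ if $k=n$.

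The rows $k\ge1$ of \eqref{e:inc}, with $v=0$, describe the increments of $x_0,\ldots,x_{n-1}$, and they force $x_0\ne0$ in a witness. Row $0$ reads $\norm{x_0}\le\sum_jB_{0j}\norm{x_j}$, and its right side is the largest possible norm of the increment of $T$. By compactness, a witness therefore exists in a finite-dimensional space exactly when the largest Lipschitz constant there is at least $1$. Hence $d\ge r$, and Fact~\ref{f:grid} completes the proof.
\end{proof}

\section{Graphical characterizations}\label{s:graph}

The figures in \cite[Section~8]{GM} display the whole region in which an increment can end, and not only a disc around it. For an explicit scheme with given parameters, this region is the scaled relative graph \cite{RHY}
\begin{equation}
\mathcal G_X=\Big\{\tfrac{\norm v}{\norm u}e^{\pm\mathrm i\angle(u,v)}\ \Big|\ \text{$(u,v)$ is an increment of an instance on $X$, $u\ne0$}\Big\},
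\end{equation}
where $v=0$ contributes the point $0$. The picture $\mathcal G_{\RR^2}$ is the image of the product of the discs under $t$.

Call $\Gamma$ \emph{nested} if it contains all arcs $k-1\to k$, and the intervals $[j,k]$ of its other arcs are totally ordered by inclusion. Then $T$ arises from one operator by repeated steps $T\mapsto T+R$, $T\mapsto RT$ and $T\mapsto TR$, with a new operator $R$ each time. These are the steps to which the rules of \cite{RHY} apply for all parameters. We show that no other scheme has exact pictures for all parameters.

\begin{theorem}\label{t:shape}
An explicit scheme satisfies $\mathcal G_X\subseteq\mathcal G_{\RR^2}$ for all parameters and all $X$ if and only if it is nested. Otherwise the inclusion fails, for suitable parameters, with $X=\RR^3$.
\end{theorem}
\begin{proof}
Let $\Gamma$ be nested. We show by induction that a planar copy of an increment is an increment of an instance on $\RR^2$. For one operator this follows from Lemma~\ref{l:inc}. An increment of $T+R$, $RT$ or $TR$ comes from an increment $(u,v)$ of $T$. In these three cases it is, respectively,
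\begin{align*}
(u,\tilde v)&\quad\text{with}\quad\norm{\tilde v-v-\alpha u}\le\beta\norm u,\\
(u,\tilde v)&\quad\text{with}\quad\norm{\tilde v-\alpha v}\le\beta\norm v,\\
(\tilde u,v)&\quad\text{with}\quad\norm{u-\alpha\tilde u}\le\beta\norm{\tilde u}.
\end{align*}
Lemma~\ref{l:quad} gives planar copies of the old and the new pair that still share one vector and satisfy the inequality. This completes the induction.

Now let $\Gamma$ not be nested. A \emph{diamond} consists of two internally disjoint directed paths with common ends, each of length at least $2$. If a longest path from $0$ to $n$ misses a vertex, then that vertex lies on a detour of length at least $2$. The bypassed part is at least as long, so $\Gamma$ contains a diamond. Otherwise all arcs $k-1\to k$ are present, and there are two further arcs $j\to k$ and $j'\to k'$ with $j<j'$ and $k<k'$. If $j'<k$, they again give a diamond, from $j$ to $k'$. If $k\le j'$, they bypass two edge-disjoint parts of the path.

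By placing $\Id$ or zero on the arcs that are not otherwise needed, we can thus realize $T=K_1+K_2$ in the case of a diamond, and $T=S_2S_1$ in the remaining case, with the classes \eqref{e:links}. Now use Lemma~\ref{l:links}. For $K_1+K_2$, the imaginary axis meets $\mathcal G_{\RR^2}$ in $\{0,\pm\mathrm i\}$, but meets $\mathcal G_{\RR^3}$ in the whole segment from $-\mathrm i$ to $\mathrm i$. For $S_2S_1$, the unit circle meets $\mathcal G_{\RR^2}$ in $\{\pm1\}$, but is contained in $\mathcal G_{\RR^3}$.
\end{proof}

\begin{remark}
Exact radii are a weaker requirement than exact shapes. The scheme with $n=3$ and all six arcs is not nested, yet Corollary~\ref{c:radius} applies to it. We do not claim that the hypothesis of that corollary is necessary.
\end{remark}

\small
\begin{appendices}

\section{}\label{a:A}
\begin{proof}[Proof of Proposition~\ref{p:reg}]
Lemma~\ref{l:inc} gives (i)$\Leftrightarrow$(ii) and the statement about \eqref{e:det}, and (iii)$\Rightarrow$(i) is clear. Assume (ii). The function $x\mapsto\max_i(\norm{(Ax)_i}-\sum_j\beta_{ij}\norm{x_j})$ is positive on the unit sphere of $X^n$ and depends only on the Gram matrix of $x$. We may thus restrict to a subspace of $X$ of dimension at most $n$, where it has a minimum $m>0$. Hence $\norm{\bR y-\bR y'}\ge m\norm{y-y'}$ for all instances.

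For $s\in[0,1]$, $\bR_s=(1-s)A+s\bR$ is an instance. The matrix $A$ is injective, so $\bR_0$ is bijective. If $\bR_s$ is bijective and $\abs{t-s}\norm B<m$, then
\[
\bR_t=\big(\Id+(t-s)(\bR-A)\bR_s^{-1}\big)\bR_s
\]
is bijective by the contraction principle. Finitely many steps lead to $\bR_1=\bR$.
\end{proof}

\section{}\label{a:B}
\begin{proof}[Proof of Lemma~\ref{l:links}]
(i): Let $u$ be the intermediate increment. The inequality $\norm{u-x}^2\le\norm x^2/2$ gives $u\ne0$ and $2\scal ux\ge\norm u^2+\norm x^2/2\ge\sqrt2\norm u\norm x$. So $\angle(x,u)\le\pi/4$, with equality only if $\norm u=\norm x/\sqrt2$. The same holds for $(u,y)$, and the claim follows. Conversely, given $y\perp x$ with $\norm y=1/2$, take $u=x/2+y$.

(ii) and (iii): Let $(x,w)$ be an increment of $F_2F_1$ with intermediate increment $u$, and set $\rho=\norm w$. From $\rho^2\le\scal wu$ and $\norm{u-x/2}\le1/2$ we obtain
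\begin{equation}\label{e:card}
\scal wx\ge2\rho^2-\rho.
\end{equation}
Conversely, every $w\ne0$ satisfying \eqref{e:card} occurs, with $u=(x+w/\rho)/2$. By \eqref{e:card},
\[
\norm{w-\tfrac38x}^2\le\tfrac{27}{64}-\tfrac12\big(\rho-\tfrac34\big)^2,\qquad
\norm{w+\tfrac14x}^2\ge\tfrac1{32}+2\big(\rho-\tfrac18\big)^2.
\]
The value $27/64$ is attained exactly when $(\rho,\scal wx)=(3/4,3/8)$. The value $1/32$ is attained exactly when $(\rho,\scal wx)=(1/8,-3/32)$. In terms of $y$, these are the stated conditions. Linear factors are supplied by Lemma~\ref{l:inc}.
\end{proof}

\section{}\label{a:C}
\begin{proof}[Proof of Lemma~\ref{l:ell}]
Define $g_{ab}\in\RR^r$ by $g_{aa}=e_a$ and $g_{ab}=g_{a,b-1}+g_{a+1,b}$. For unit vectors $y_{ab}$, put $z_{ab}=\norm{g_{ab}}y_{ab}$ and
\[
E(y)=\sum_{a<b}\norm{z_{ab}-z_{a,b-1}-z_{a+1,b}}^2.
\]
This is a constant plus a linear combination of the inner products along the edges of $\Delta_r$. It vanishes at $y_{ab}=g_{ab}/\norm{g_{ab}}$. If $E(y)=0$, then $z_{ab}=\sum_k\binom{b-a}kz_{a+k,a+k}$. The equations $\norm{z_{ab}}=\norm{g_{ab}}$ then show, by induction on $b-a$, that the $z_{aa}$ are orthonormal. So $E>0$ in $\RR^{r-1}$.

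Choose disjoint connected vertex sets of $H$ that represent the vertices of $\Delta_r$, and one edge of $H$ that represents each edge of $\Delta_r$. Let $E_L$ have the constant term of $E$ and the coefficients of $E$ on the chosen edges, plus the term $L\norm{x_i-x_j}^2$ for each edge inside one of the sets. On unit vectors, $E_L$ is a constant plus a function $\Phi$ of the required form. It vanishes at a tuple $\xi$ in $\RR^r$ that is constant on each set. Suppose that for arbitrarily large $L$ some unit vectors in $\RR^{r-1}$ had $E_L\le0$. A cluster point would be constant on each set and would give $E\le0$, which is impossible. Hence any sufficiently large $L$ works.
\end{proof}

\section{}\label{a:D}
\begin{proof}[Construction of the vectors in \eqref{e:frames}]
For nonzero reals $c_{ab}$, $1\le a\le b\le r$, set $g_{aa}=e_a$ and, for $a<b$, $g_{ab}=e_a+e_b/c_{ab}$. The matrices $g_{ab}g_{ab}^{\mathsf T}$ form a basis of the symmetric matrices. With $\mathbf 1=e_1+\cdots+e_r$, we have
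\begin{equation}\label{e:ones}
\sum_{a\le b}c_{ab}g_{ab}g_{ab}^{\mathsf T}=\mathbf 1\mathbf 1^{\mathsf T}
\quad\Longleftrightarrow\quad
(\forall a)\ \ \sum_{b\ge a}c_{ab}=1-\sum_{b<a}\frac1{c_{ba}}.
\end{equation}
Solve the equations on the right for $a=1,\ldots,r-1$ in turn. Each has at least two unknowns, so any sign pattern containing both signs can be realized, with all $\abs{c_{ab}}>r$. The last equation then gives $c_{rr}>0$. Split the signs evenly in equations with an even number of unknowns, and alternate the excess in the others.

Move the negative terms in \eqref{e:ones} to the side of $\mathbf 1\mathbf 1^{\mathsf T}$. The numbers of terms on the two sides differ by at most one and add up to $r(r+1)/2+1\le2n$. After splitting terms into equal parts, each side is a sum of exactly $n$ positive semidefinite matrices of rank one. The common sum $\Sigma$ is positive definite, because the vectors involved span $\RR^r$. Applying $\Sigma^{-1/2}$ to these vectors gives \eqref{e:frames} and preserves the spanning property.
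\end{proof}

\end{appendices}
\end{document}
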